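\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\E{{\operatorname{\bf E}}}
\def\Var{\operatorname{Var}}
\def\X{\mathbf{X}}
\def\Z{\mathbf{Z}}
\def\cS{\mathcal S}
\def\cP{\mathcal P}
\def\cC{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Confidence Sets in Time--Series Filtering\\ with Unknown Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence sets are constructed for a finite--alphabet signal observed in noise, when the joint distribution is only known to lie in a family of stationary distributions. The family can be any closed one that contains the ergodic components of its members. With probability at least $\gamma$ the sets include the signal at all times simultaneously. Their growth rate is the largest conditional entropy compatible with the distribution of the data, and this rate is optimal. In particular, for a known invertible channel, possibly with memory, the rate $h(X|Z)$ is attained for every stationary ergodic signal without knowing its distribution. For invertible memoryless channels we give a set that includes every individual signal with probability exactly $\gamma$ and has the optimal term of order $\sqrt t$ for all positive Markov signals, of any order. We also treat an erasure channel for which neither the signal nor the erasures have known statistics.
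\end{abstract}

\section{Introduction}

When a discrete signal $X_1,\dots,X_t$ is observed through noise as $Z_1,\dots,Z_t$, the data usually leave many signals plausible. B.~Ryabko and D.~Ryabko \cite{RR} therefore proposed to report a confidence set, which includes the signal with a prescribed probability $\gamma$. They proved that, for a \emph{known} stationary ergodic pair $(X,Z)$, the smallest such set grows exponentially at the rate $h(X|Z)$, the conditional entropy rate. The same holds for a known signal distribution and unknown erasures. Among the questions they left open are the case of unknown statistics, and the speed of convergence for i.i.d.\ and Markov signals. Here we answer the first question for a wide class of models, and then study the second one with the signal distribution still unknown.

One cannot simply substitute an estimate for the unknown distribution. Frequencies of an ergodic process may converge arbitrarily slowly, so the substitution comes with no guarantee on the confidence level at any given $t$.

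An example shows what is nevertheless possible. Let each bit of a binary signal be flipped independently with probability $0.2$. A Hamming ball around the data, of radius about $0.2t$, includes the signal with probability $\gamma$, whatever the signal is. Its size is about $2^{0.722t}$. If the signal is known to be i.i.d.\ with $P\{X_i=1\}=0.1$, the set of \cite{RR} has size about $2^{0.364t}$, but it is valid only under this assumption. The set of Section~\ref{s:second} is valid for every signal, as the ball is. Yet, if the signal happens to have the above distribution, the logarithm of its size is asymptotically bounded, in distribution, by
$$
 th+(1.55\,q_\gamma+1.66\,N)\sqrt t,\qquad h\approx0.364,
$$
where $N$ is standard normal, $q_\gamma$ is its $\gamma$--quantile, and the constants are rounded. With a known distribution the coefficient of $q_\gamma$ would be $0.77$. Thus ignorance of the distribution leaves the rate unchanged and has a price of order $\sqrt t$.

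Our main result (Theorems~\ref{t:main} and~\ref{t:opt}) replaces the single known distribution of \cite{RR} by a family $\cP$, and the guarantee for each $t$ by one for all $t$ at once. If the true distribution is $P$, the optimal rate is
$$
 \max\{h_Q(X|Z):\ Q\in\cP,\ Q\text{ and }P\text{ give the same distribution to }Z\}.
$$
Theorems~\ref{t:second} and~\ref{t:opt2} give the term of order $\sqrt t$ for Markov signals in memoryless noise. The coefficient of $q_\gamma$ is given by a finite formula, although the data form a hidden Markov process. Theorem~\ref{t:er} concerns erasures.

The sharpest earlier results on the size that we are aware of assume a known distribution. Gavalakis and Kontoyiannis \cite{GK}, in the language of compression with side information, found the further terms of the expansion for memoryless pairs, with a version for Markov pairs. Behboodi et al.\ \cite{BCML} obtained second--order bounds for prediction sets, attained when the conditional distribution is known. The conformal methods of \cite{BCML,NCTH} do without the distribution, but need a clean sample of the signal. Universal coding with side information, as in \cite{JVW}, has an encoder that sees the signal. Universal denoising \cite{DUDE,GSW,FMZ} uses the noisy data alone, as we do, but controls an average loss and does not give a confidence level.

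Several ideas are borrowed. The condition on $\cP$, and the use of neighbourhoods in the distributional distance, come from D.~Ryabko's work on hypothesis testing \cite{DR}. The worst case over all distributions compatible with that of the data is the criterion of \cite{GSW}. Unbiased estimation by inverting the channel underlies \cite{DUDE}, and unbiased estimates of loss were used for Gaussian confidence balls in \cite{Li,BD}. The proof of Theorem~\ref{t:opt2} follows the method of local perturbations of H\'ajek and Le~Cam; see \cite{vdV}.

\section{Confidence sets for a family of distributions}

The alphabets $\X$ and $\Z$ are finite, logarithms are binary, and $X_{1..t}$ stands for $X_1,\dots,X_t$. Let $\cS$ be the set of stationary distributions of $(X_i,Z_i)_{i\ge1}$, and let $Q_Z$ be the distribution of $Z$ under $Q$. Put
$$d(P,Q)=\sum_{k\ge1}2^{-k}\|P-Q\|_k,$$
where $\|P-Q\|_k\in[0,1]$ is the total variation distance between the distributions of the first $k$ pairs. With this distance $\cS$ is compact.

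For a word $w$, let $\nu_w$ be the distribution of the periodic sequence $www\dots$ started at a uniformly chosen position. It is stationary ergodic, and $\nu_w(a)$ is the frequency of the word $a$ in $w$ read cyclically. For $x\in\X^t$ and $z\in\Z^t$, the word of pairs $(x_i,z_i)$ defines $\nu_{x,z}\in\cS$. We abbreviate $\nu^t=\nu_{X_{1..t},Z_{1..t}}$.

Write $\imath_Q(x|z)=-\log Q(x|z)$ and
$$h(Q)=h_Q(X|Z)=\lim_k\tfrac1kH_Q(X_{1..k}|Z_{1..k}).$$
By subadditivity the limit is an infimum, so $h$ is upper semicontinuous. We use two classical facts \cite{Gray,Shields}. First, for $Q\in\cS$ the sequence $\nu^t$ converges $Q$--a.s.\ to a random ergodic distribution, the \emph{ergodic component}. Its mean is $Q$, and the mean value of $h$ at it is $h(Q)$. Second, if $Q$ is ergodic then $\frac1t\imath_Q(X_{1..t}|Z_{1..t})\to h(Q)$ a.s.\ (the Shannon--McMillan--Breiman theorem).

Call a nonempty family $\cP\subset\cS$ \emph{regular} if it is closed and, for each $P\in\cP$, the ergodic component belongs to $\cP$ with $P$--probability~1. For an ergodic $P\in\cP$ define
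\begin{equation}\label{e:hP}
 h_\cP(P)=\max\{h(Q):Q\in\cP,\ Q_Z=P_Z\}.
\end{equation}

Informally, our set consists of the signals that, paired with the data, have frequencies allowed by the family. Formally, let $\cC$ be the set of mixtures $\int Q\,d\Pi(Q)$, where $\Pi$ is a probability measure on $\cP$. This set is convex and compact. Define
\begin{equation}\label{e:Psi}
 \Psi^t_\gamma(z)=\{x\in\X^t:\ d(\nu_{x,z},\cC)\le\delta_t\},\qquad z\in\Z^t .
\end{equation}

\begin{theorem}\label{t:main}
Let $\cP$ be regular and $\gamma\in(0,1)$. There are numbers $\delta_t\to0$, depending only on $\cP$ and $\gamma$, such that for every $P\in\cP$
\begin{equation}\label{e:cover}
 P\{X_{1..t}\in\Psi_\gamma^t(Z_{1..t})\text{ for all }t\ge1\}\ge\gamma ,
\end{equation}
and with $P$--probability 1 the signal is missed for only finitely many $t$. Moreover, for every ergodic $P\in\cP$,
\begin{equation}\label{e:rate}
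 \lim_{t\to\infty}\frac1t\log|\Psi_\gamma^t(Z_{1..t})|=h_\cP(P)\quad P\text{--a.s.}
\end{equation}
\end{theorem}

The proof uses three lemmas. The first is a variant, uniform in time, of an estimate in \cite{DR}. It says that the frequencies approach the set $\cC$ uniformly fast, however slowly they approach their limit.

\begin{lemma}\label{l:unif}
If $\cP$ is regular then, for every $\epsilon>0$,
$$\lim_{n\to\infty}\ \sup_{P\in\cP}P\Big\{\sup_{t\ge n}d(\nu^t,\cC)>\epsilon\Big\}=0 .$$
\end{lemma}
\begin{proof}
Let $A$ be the event that $\nu^t$ converges to an element of $\cP$. By regularity $Q(A)=1$ for $Q\in\cP$, and hence for $Q\in\cC$. Conversely, a stationary $Q$ with $Q(A)=1$ lies in $\cC$, being the mean of its ergodic component. So $\cC=\{Q\in\cS:Q(A)=1\}$. Consequently, a probability measure on $\cS$ whose mean lies in $\cC$ is concentrated on $\cC$.

We claim that $a_m=\sup_{P\in\cP}\E_P\,d(\nu^m,\cC)$ tends to 0. Take any $P_m\in\cP$, and let $\Pi_m$ be the law of $\nu^m$ under $P_m$. Every subsequence has a further one along which $P_m\to P\in\cP$ and $\Pi_m$ converges weakly to some $\Pi$. Fewer than $k$ of the $m$ cyclic windows of length $k$ wrap around the end of the word. Therefore the mean of $\Pi_m$ is within $\sum_k2^{-k}k/m=2/m$ of $P_m$. Thus $\Pi$ has mean $P$, so $\Pi(\cC)=1$ and $\int d(Q,\cC)\,d\Pi_m(Q)\to0$ along the subsequence. This proves the claim.

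Now let $t\ge m$. By the same count of windows, $\nu^t$ is within $2/m$ of the average of $\nu_w$ over the $t$ cyclic subwords $w$ of length $m$ of the sample. Fewer than $m$ of these subwords wrap around, and $d(\cdot,\cC)$ is convex. Hence
$$
 d(\nu^t,\cC)\le\frac2m+\frac mt+\frac1t\sum_{i=1}^tD_i,\qquad
 D_i=d(\nu_{X_{i..i+m-1},Z_{i..i+m-1}},\cC).
$$
The $D_i$ are nonnegative and stationary, with mean at most $a_m$. By the maximal ergodic inequality, the probability that $\frac1t\sum_{i\le t}D_i>\epsilon/2$ for some $t$ is at most $2a_m/\epsilon$. It remains to take $m=\lfloor\sqrt n\rfloor$.
\end{proof}

The second lemma is a conditional form of the usual count of words with given frequencies; cf.\ \cite{Shields}.

\begin{lemma}\label{l:count}
Let $z_1,z_2,\dots$ be a sequence, $B_t\subset\X^t$, and let $K\subset\cS$ be nonempty and compact. Suppose that $K$ contains every limit point of distributions $\nu_{x,z_{1..t}}$ with $x\in B_t$, $t\to\infty$. Then $\limsup_t\frac1t\log|B_t|\le\max_{Q\in K}h(Q)$.
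\end{lemma}
\begin{proof}
Fix $H>\max_Kh$. For each $Q\in K$ there are a $k$ and a strictly positive conditional distribution $g(a|b)$, $a\in\X^k$, $b\in\Z^k$, such that
\begin{equation}\label{e:open}
 -\E_Q\log g(X_{1..k}|Z_{1..k})<kH .
\end{equation}
Indeed, take $k$ large and mix $Q(a|b)$ with a small amount of the uniform distribution. For fixed $k$ and $g$, condition (\ref{e:open}) defines an open subset of $\cS$. Finitely many of these subsets cover $K$. For large $t$, their union contains $\nu_{x,z_{1..t}}$ for all $x\in B_t$. So it suffices to count the $x$ for which $\nu_{x,z_{1..t}}$ satisfies one given condition (\ref{e:open}).

For such an $x$, the sum of $-\log g$ over the $t$ cyclic windows is less than $tkH$. Discard the windows that wrap around, and group the others by starting position modulo $k$. In some group the sum is less than $tH$. The windows of a group are disjoint and cover all but at most $2k$ positions. The product of $g$ over them is a probability distribution on the covered symbols, so at most $2^{tH}$ choices of these symbols give a sum less than $tH$. The number of $x$ is thus at most $k|\X|^{2k}2^{tH}$.
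\end{proof}

A \emph{randomized} confidence set may also depend on a random variable with a fixed distribution, independent of $(X,Z)$. Probabilities then include this variable, and $|\Phi|$ is the actual number of elements. The third lemma is the bound of Verd\'u and Han \cite{VH} in a form suited to sets; cf.\ \cite{BCML}.

\begin{lemma}\label{l:VH}
For every $Q$, every randomized set $\Phi=\Phi(Z_{1..t})$ and every $y>0$,
$$Q\{X_{1..t}\in\Phi,\ \imath_Q(X_{1..t}|Z_{1..t})>\log|\Phi|+y\}\le2^{-y}.$$
\end{lemma}
\begin{proof}
Given the data and the randomization, the event consists of at most $|\Phi|$ signals, each of conditional probability less than $2^{-y}/|\Phi|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:unif} there are $n_1<n_2<\dots$ such that
$$P\Big\{\sup_{t\ge n_j}d(\nu^t,\cC)>1/j\Big\}\le(1-\gamma)2^{-j}\quad\text{for all }P\in\cP .$$
Put $\delta_t=1$ for $t<n_1$, and $\delta_t=1/j$ for $n_j\le t<n_{j+1}$. The union bound gives (\ref{e:cover}), and the Borel--Cantelli lemma shows that there are finitely many misses.

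Let $P\in\cP$ be ergodic, and put $K=\{Q\in\cC:Q_Z=P_Z\}$. This set is compact, so $h$ attains its maximum over $K$ at some $Q$. Almost surely, the ergodic component of $Q$ lies in $\cP$. Its $Z$--marginal is $P_Z$, because $P_Z$ is ergodic. The mean value of $h$ at the component is $h(Q)$. Hence there is an \emph{ergodic} $Q^*\in\cP$ with
\begin{equation}\label{e:star}
 Q^*_Z=P_Z,\qquad h(Q^*)=\max_Kh=h_\cP(P).
\end{equation}

Since $\delta_t\to0$ and $\nu_{Z_{1..t}}\to P_Z$ a.s., Lemma~\ref{l:count} applies to $B_t=\Psi^t_\gamma(Z_{1..t})$ and this $K$. It gives the upper bound in (\ref{e:rate}).

Under $Q^*$ the signal belongs to $\Psi^t_\gamma$ from some $t$ on. Lemma~\ref{l:VH} with $y=\sqrt t$, the Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem then give $\liminf_t\frac1t\log|\Psi^t_\gamma(Z_{1..t})|\ge h(Q^*)$ with $Q^*$--probability~1. This event is determined by $Z$, so it also has $P$--probability~1.
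\end{proof}

A single ergodic distribution forms a regular family, and (\ref{e:rate}) is then the rate of \cite{RR}. At the other extreme, the signal distribution can be completely unknown.

\begin{corollary}\label{c:univ}
Let $Z_i=F(X_i,\Theta_i)$, where $F$ is known and $\Theta$ is a finite--alphabet stationary noise independent of $X$. Let $X$ have any stationary distribution, and let the distribution of $\Theta$ range over a closed set of weakly mixing distributions. The resulting family $\cP$ is regular. If the noise distribution is known and the channel is invertible, in the sense that the distribution of $Z$ determines that of $X$, then the limit in (\ref{e:rate}) equals $h(X|Z)$ for every stationary ergodic signal.
\end{corollary}
\begin{proof}
The family is a continuous image of a compact set. The product of an ergodic process and a weakly mixing one is ergodic. So the ergodic components of $(X,Z)$ are obtained by passing those of $X$ through the same channel, and they lie in $\cP$. Under the last assumption, $P$ is the only candidate in (\ref{e:hP}).
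\end{proof}

Invertibility holds for a memoryless channel whose matrix has linearly independent rows, since its tensor powers have the same property. It also holds for binary additive noise with $\E(-1)^{\sum_{i\in I}\Theta_i}\ne0$ for all finite $I$, since the Fourier coefficients of $X$ can then be recovered from those of $Z$. An example is a noise that, given a hidden state process, flips bits independently with probabilities below $1/2$. The memory of such a noise can be arbitrarily long.

The level in \cite{RR} holds conditionally on the data, while (\ref{e:cover}) is not conditional. This change is forced. Take a memoryless channel with positive entries, and require conditional level $\gamma$ for each periodic signal distribution $\nu_x$. For each $z$, the set must then meet each class of cyclic shifts in $\X^t$ with probability at least $\gamma$. Its expected size is at least $\gamma|\X|^t/t$.

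\section{Optimality of the rate}

The rate cannot be lowered even if the level is only required in the limit, and for each distribution separately.

\begin{theorem}\label{t:opt}
Let $\cP$ be regular, and let $\Phi^t$ be randomized confidence sets with $\liminf_tQ\{X_{1..t}\in\Phi^t(Z_{1..t})\}\ge\gamma$ for every ergodic $Q\in\cP$. Then, for every ergodic $P\in\cP$ and every $\epsilon>0$,
$$\liminf_{t\to\infty}P\Big\{\frac1t\log|\Phi^t(Z_{1..t})|\ge h_\cP(P)-\epsilon\Big\}\ge\gamma .$$
\end{theorem}
\begin{proof}
Take $Q^*$ from (\ref{e:star}). By Lemma~\ref{l:VH} with $y=\sqrt t$ and the Shannon--McMillan--Breiman theorem, the event in question has $Q^*$--probability at least $\gamma-o(1)$. It is determined by $Z$ and the randomization, so its $P$--probability is the same.
\end{proof}

The bound $\gamma$ cannot be raised, because a set of level $\gamma$ may be empty with probability $1-\gamma$. Theorems~\ref{t:main} and~\ref{t:opt} show that the rate $h(X|Z)$ is attainable at all ergodic members of a regular family if and only if, among these members, it is determined by the distribution of $Z$.

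Neither part of regularity can be omitted from Theorem~\ref{t:main}, whatever sets are used. To see this, let $Z$ be constant, $\X=\{0,1\}$, and let $P_1$ be the uniform i.i.d.\ distribution. The family of all $\nu_x$ is not closed, and $h_\cP=0$. But the average of $\nu_x$ over $x\in\X^t$ is uniform on the first $t$ symbols, so level $\gamma$ for this family implies level $\gamma$ for $P_1$. Next, let $P_0$ be concentrated on the zero sequence. The family $\{P_0,(P_0+P_1)/2\}$ is closed, and $h_\cP(P_0)=1/2$. But level $\gamma>1/2$ for it implies level $2\gamma-1$ for $P_1$. In both cases Theorem~\ref{t:opt}, applied to $\{P_1\}$, forces the rate~1.

\section{Memoryless channel: exact level and the second term}\label{s:second}

In this section and the next, $|\Z|=|\X|$ and the channel is memoryless, with a known invertible matrix $W$ whose rows are $W(\cdot|a)$, $a\in\X$. Zero entries are allowed. For words, $W(z|x)=\prod_iW(z_i|x_i)$, and $W_x$ denotes probability when the signal is the fixed word $x$. Let $H_W(a)$ be the entropy of $W(\cdot|a)$.

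The set will consist of the signals that pass a test of fit to the data. For a function $\phi$ on $\X^k$, let $\phi^W$ be its unbiased estimate, that is, the unique function on $\Z^k$ with $\sum_bW(b|a)\phi^W(b)=\phi(a)$ for all $a$. If $\phi$ depends only on some coordinates, so does $\phi^W$. When $W(z|x)>0$, put
\begin{multline*}
 T_\phi(x,z)=\sum_{i=1}^t\big[-\log W(z_i|x_i)-H_W(x_i)\big]\\
 +\sum_{i=1}^t\big[\phi(x_{i..i+k-1})-\phi^W(z_{i..i+k-1})\big],
\end{multline*}
with indices read modulo $t$. Each bracket has mean zero under $W_x$.

From now on $k=\lceil\log\log(t+2)\rceil$, so that $C^k=t^{o(1)}$ for every constant $C\ge1$. For $x\in\X^t$ and $a\in\X^k$ let
$$\phi_x(a)=H_W(a_k)-\log\nu_x(a_k|a_{1..k-1}),$$
with $\phi_x(a)=0$ if $\nu_x(a)=0$. Call $x$ and $z$ \emph{compatible} if $W(z|x)>0$ and
\begin{equation}\label{e:comp}
 |\nu_{x,z}(a,b)-\nu_x(a)W(b|a)|\le t^{-2/5}\quad\text{for all }a\in\X^k,\ b\in\Z^k .
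\end{equation}
Let $T(x,z)=T_{\phi_x}(x,z)$ for compatible pairs, and $T(x,z)=\infty$ for the others. Let $c_t(x)$ be the least $c\le\infty$ with $W_x\{T(x,Z_{1..t})\le c\}\ge\gamma$. The set $\Upsilon^t_\gamma(z)$ includes each $x$ with $T(x,z)<c_t(x)$. It includes each $x$ with $T(x,z)=c_t(x)$ with probability
$$\frac{\gamma-W_x\{T(x,Z_{1..t})<c_t(x)\}}{W_x\{T(x,Z_{1..t})=c_t(x)\}},$$
and has no other elements. The construction uses only $W$ and $\gamma$.

Call the signal \emph{positive Markov} if it is a stationary Markov chain of some order $r\ge1$ whose transition probabilities $p(\cdot|\cdot)$ are all positive. For such a signal let $P$ be the joint distribution, $h=h(P)$, and
$$\phi_*(a_{1..r+1})=H_W(a_{r+1})-\log p(a_{r+1}|a_{1..r}).$$
Define
\begin{align*}
 \xi_i&=-\log W(Z_{i+r}|X_{i+r})-\log p(X_{i+r}|X_{i..i+r-1})-\phi_*^W(Z_{i..i+r}),\\
 G_t(z)&=\log P(z)+\sum_{i=1}^t\phi_*^W(z_{i..i+r}),\qquad z\in\Z^t,
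\end{align*}
the last sum being cyclic. The two constants in the theorem are $v,\sigma\ge0$, where
\begin{equation}\label{e:vs}
 v^2=\E\xi_1^2+2\sum_{j=1}^r\E\,\xi_1\xi_{1+j},\qquad
 \sigma^2=\lim_{t\to\infty}\frac1t\Var G_t(Z_{1..t}).
\end{equation}
The limit exists by Lemma~\ref{l:G} below. Recall that $N$ is standard normal and $q_\gamma$ is its $\gamma$--quantile.

\begin{theorem}\label{t:second}
For every $\gamma\in(0,1)$ the sets $\Upsilon^t_\gamma=\Upsilon^t_\gamma(Z_{1..t})$ have the following properties.
\begin{itemize}
\item[(i)] $W_x\{x\in\Upsilon^t_\gamma\}=\gamma$ for every $t$ and every $x\in\X^t$.
\item[(ii)] For every stationary ergodic signal, $\limsup_t\frac1t\log|\Upsilon^t_\gamma|\le h(X|Z)$ a.s.
\item[(iii)] For every positive Markov signal and every real $u$,
\begin{equation}\label{e:second}
 \limsup_{t\to\infty}P\big\{\log|\Upsilon^t_\gamma|>th+u\sqrt t\big\}\le\Pr\{vq_\gamma+\sigma N\ge u\}.
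\end{equation}
\end{itemize}
\end{theorem}

Fix a positive Markov signal and write $T_*=T_{\phi_*}$. This statistic is the sum of $\xi_1,\dots,\xi_t$, with indices read cyclically. The probability $P(x)$ differs by a bounded factor from the cyclic product of the transition probabilities. So Bayes' formula gives, uniformly over the pairs with $W(z|x)>0$,
\begin{equation}\label{e:split}
 \imath_P(x|z)=G_t(z)+T_*(x,z)+O(1).
\end{equation}
The first term depends only on the data, and the second has mean zero for every signal. We need one lemma for each. Below, $\Rightarrow$ denotes convergence in distribution. The constants $C$ and $\tau\in(0,1)$ depend only on $W$ and $p$, and may change from line to line.

\begin{lemma}\label{l:T}
Let $x^t\in\X^t$ satisfy $\nu_{x^t}(a)\to P(a)$ for all $a\in\X^{2r+1}$. Then $T_*(x^t,Z_{1..t})/\sqrt t\Rightarrow vN$ under $W_{x^t}$.
\end{lemma}
\begin{proof}
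Under $W_{x^t}$ the cyclic terms $\xi_i$ are centred and uniformly bounded, and are functions of windows of $r+1$ independent symbols. Hence, for large $t$,
$$\frac1t\Var T_*=\sum_{a\in\X^{2r+1}}\nu_{x^t}(a)\,\E\Big[\xi_1^2+2\sum_{j=1}^r\xi_1\xi_{1+j}\ \Big|\ X_{1..2r+1}=a\Big],$$
which tends to $v^2$. If $v=0$, use Chebyshev's inequality. Otherwise discard the $r$ terms that wrap around. What remains is a uniformly bounded, centred, $r$--dependent array whose variance divided by $t$ has a positive limit. Such an array obeys the central limit theorem \cite{Berk}.
\end{proof}

Given $m$, let $I_j=\{(j-1)(m+r)+r+1,\dots,j(m+r)\}$ for $1\le j\le n$, where $n=\lfloor(t-r)/(m+r)\rfloor$. These blocks have length $m$ and are separated by gaps of length $r$. Let $V_j$ be the restriction of $(X,Z)$ to $I_j$ and the $r$ positions on each side of it. Then $(V_j)$ is a stationary finite Markov chain, irreducible and aperiodic on its support. We use the following standard property of such chains.
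\begin{quote}
(M) If $\E\psi(V_1)=0$, then $S_t=t^{-1/2}\sum_{j\le n}\psi(V_j)$ has a centred normal limit, possibly degenerate, and $\sup_t\E e^{\lambda S_t}<\infty$ for every real $\lambda$.
\end{quote}
The sum differs by $O(1)$ from a martingale with bounded stationary ergodic increments, which gives both assertions. By uniform integrability, the variance and the moment generating function of $S_t$ converge as well.

\begin{lemma}\label{l:G}
The limit $\sigma^2$ exists, and $Y_t=(G_t(Z_{1..t})-th)/\sqrt t\Rightarrow\sigma N$. For every $\eta>0$ there are an $m$ and a function $f$ on $\Z^m$ with $\E f(Z_{1..m})=0$ such that $Y'_t=t^{-1/2}\sum_{j\le n}f(Z_{I_j})$ satisfies
$$\limsup_t\E(Y_t-Y'_t)^2\le\eta^2,\qquad Y'_t\Rightarrow sN\ \text{ with }s\ge0,\ |s-\sigma|\le\eta .$$
\end{lemma}
\begin{proof}
Extend the process to all integer times. Since $p>0$ and $W$ has no zero column, the probabilities $P(z_0|z_{-l..-1})$ are bounded away from zero. They have the well--known forgetting property
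\begin{equation}\label{e:forget}
 |\log P(z_0|z_{-l..-1})-\log P(z_0|z_{-l'..-1})|\le C\tau^l,\qquad l'\ge l .
\end{equation}
Indeed, $r$ new observations update the conditional distribution of the last $r$ signal symbols as follows. It is multiplied by the $r$--step transition matrix, then by a nonnegative diagonal matrix, and is normalized. The first matrix is strictly positive. By Birkhoff's theorem \cite{Birk} it is a strict contraction in Hilbert's projective metric, with an image of finite diameter. The other two operations do not increase this metric. After $\lfloor l/r\rfloor$ updates we obtain (\ref{e:forget}).

It follows that $G_t=\sum_{i=1}^tg_i+O(1)$, where
$$g_i=\log P(Z_i|Z_{i-1},Z_{i-2},\dots)+\phi_*^W(Z_{i-r..i}).$$
Taking expectations in (\ref{e:split}) shows that $\E g_i=h$. For $l\ge r$, define $g_i^{(l)}$ in the same way, conditioning only on $Z_{i-l..i-1}$. Then $e_i=g_i-g_i^{(l)}$ satisfies $|e_i|\le C\tau^l$.

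On the pairs of letters with $W(b|a)>0$, the process $(X,Z)$ is a Markov chain of order $r$ with positive transitions. So two functions bounded by 1, one depending on times up to $0$ and the other on times from $j$ on, have covariance at most $C\tau^j$ in absolute value. The covariance of $e_0$ and $e_j$ is always at most $C\tau^{2l}$ in absolute value. For $j\ge2l$ it is at most $C\tau^{j/2}$, as one sees by replacing $g_j$ with $g_j^{(\lfloor j/2\rfloor)}$. Hence $\Var\sum_{i\le t}e_i\le Ctl\tau^l$.

Take $m>l$. Of the terms $g_i^{(l)}-\E g_i^{(l)}$, keep those for which $\{i-l,\dots,i\}$ lies in a block, and let $f(Z_{I_j})$ be the sum of those kept in $I_j$. At most $t(l+r)/m+m+2r$ terms are discarded. The variance of their sum is at most $Cl$ times their number. Therefore
$$\limsup_t\E(Y_t-Y'_t)^2\le C\big(l\tau^l+l(l+r)/m\big),$$
which is at most $\eta^2$ if $l$, and then $m$, are large. By (M), $Y'_t\Rightarrow sN$ and $\E(Y'_t)^2\to s^2$ for some $s\ge0$. As $\eta$ is arbitrary, the triangle inequality in $L^2$ shows that $\E Y_t^2$ has a limit $\sigma^2$, with $|s-\sigma|\le\eta$. The same approximation gives $Y_t\Rightarrow\sigma N$. Finally, $\E Y_t\to0$, so $\sigma^2$ is the limit in (\ref{e:vs}).
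\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:second}]
Statement (i) holds by the choice of $c_t(x)$ and of the randomization.

Under $W_x$, the frequency $\nu_{x,Z_{1..t}}(a,b)$ in (\ref{e:comp}) has mean $\nu_x(a)W(b|a)$ and variance at most $k/t$. By Chebyshev's inequality, uniformly in $x$,
\begin{equation}\label{e:incomp}
 W_x\{x\text{ and }Z_{1..t}\text{ are not compatible}\}\le|\X|^{2k}kt^{-1/5}\to0 .
\end{equation}
So for large $t$ all $c_t(x)$ are finite, and every element of $\Upsilon^t_\gamma(z)$ is compatible with $z$.

To prove (ii), let $P$ be the joint distribution, which is ergodic. Take a sequence $z$ with $\nu_{z_{1..t}}\to P_Z$, and let $Q$ be a limit point of $\nu_{x,z_{1..t}}$ over compatible $x$. Since $|\X|^{2k}t^{-2/5}\to0$, summing (\ref{e:comp}) over continuations gives $Q(a,b)=Q(a)W(b|a)$ for words of every fixed length. Also $Q_Z=P_Z$. As $W$ is invertible, $Q=P$. Lemma~\ref{l:count} with $K=\{P\}$ gives (ii).

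To prove (iii), define
\begin{align*}
 A_t&=\{z\in\Z^t:|\nu_z(b)-P(b)|\le t^{-2/5}\text{ for all }b\in\Z^k\},\\
 B_t&=\{x\in\X^t:|\nu_x(a)-P(a)|\le t^{-1/3}\text{ for all }a\in\X^k\}.
\end{align*}
By the covariance bound in the last proof, $\E(\nu_{Z_{1..t}}(b)-P(b))^2\le Ck/t$. Hence $P(A_t)\to1$. If $z\in A_t$ and $x$ is compatible with $z$, then for every $b\in\Z^k$
$$\Big|\sum_a(\nu_x(a)-P(a))W(b|a)\Big|\le(|\X|^k+1)t^{-2/5}.$$
The absolute row and column sums of $(W^{-1})^{\otimes k}$ are at most $C^k$. So for large $t$ we have $\Upsilon^t_\gamma(z)\subset B_t$ for all $z\in A_t$.

Let $x\in B_t$, with $t$ large, and put $\Delta(a)=\phi_x(a)-\phi_*(a_{k-r..k})$ for $a\in\X^k$. Since $P(a)\ge C^{-k}$, we have $|\Delta|\le C^kt^{-1/3}$, and therefore also $|\Delta^W|\le C^kt^{-1/3}$. For \emph{every} $z'$ compatible with $x$,
\begin{align}
 |T(x,z')-T_*(x,z')|&=t\,\Big|\sum_{a,b}\big(\nu_x(a)W(b|a)-\nu_{x,z'}(a,b)\big)\Delta^W(b)\Big|\notag\\
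 &\le C^kt^{1-2/5-1/3}=o(\sqrt t).\label{e:plug}
\end{align}
Any sequence $x^t\in B_t$ satisfies the condition of Lemma~\ref{l:T}. By that lemma, (\ref{e:incomp}) and (\ref{e:plug}), we have $T(x^t,Z_{1..t})/\sqrt t\Rightarrow vN$ under $W_{x^t}$. Hence $c_t(x^t)/\sqrt t\to vq_\gamma$. The sequence was arbitrary, so this convergence is uniform over $B_t$.

Now (\ref{e:split}) and (\ref{e:plug}) give, uniformly over $z\in A_t$ and $x\in\Upsilon^t_\gamma(z)$,
$$\imath_P(x|z)\le G_t(z)+vq_\gamma\sqrt t+o(\sqrt t).$$
At most $2^y$ signals satisfy $\imath_P(x|z)\le y$. Thus, on $A_t$,
$$\log|\Upsilon^t_\gamma|\le th+\big(Y_t+vq_\gamma+o(1)\big)\sqrt t,$$
and (\ref{e:second}) follows from Lemma~\ref{l:G}.
\end{proof}

For an i.i.d.\ signal, $\phi_*$ depends on one letter. With $g(b)=\log P(b)+\phi_*^W(b)$, formula (\ref{e:vs}) becomes
$$\sigma^2=\Var g(Z_1),\qquad v^2=v_0^2+\sum_bP(b)\big(H(X_1|Z_1=b)-g(b)\big)^2,$$
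where $v_0^2=\E\Var(\imath_P(X_1|Z_1)\,|\,Z_1)$. Here $v_0$ is the coefficient of $q_\gamma\sqrt t$ for the set of \cite{RR}, which uses the distribution; it is the reference--based coefficient of \cite{GK}. These formulas give the numbers in the Introduction.

\section{Optimality of the second term}

\begin{theorem}\label{t:opt2}
Let $\Phi^t$ be randomized confidence sets that have level at least $\gamma\in(0,1)$ for every $t$ and every stationary ergodic signal sent through $W$. Then, for every positive Markov signal and every $c<vq_\gamma$, there is a $u$ such that
\begin{equation}\label{e:conv}
 \limsup_{t\to\infty}P\big\{\log|\Phi^t(Z_{1..t})|>th+u\sqrt t\big\}>\Pr\{c+\sigma N\ge u\}.
\end{equation}
If $\sigma>0$, there are arbitrarily large such $u$. In particular, if $\Phi^t$ satisfies (\ref{e:second}) for all $u$ with $vq_\gamma+\sigma N$ replaced by $c'+\sigma'N$, $\sigma'\ge0$, then $\sigma'\ge\sigma$; and if $\sigma'=\sigma$, then $c'\ge vq_\gamma$.
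\end{theorem}

The bound holds at each signal distribution, so even a valid set designed for one particular distribution is subject to it. The proof rests on the fact that a small exponential tilt of the distribution of the data is exactly the output distribution of another signal.

\begin{lemma}\label{l:tilt}
Let $m$, $f$ and $Y'_t$ be as in Lemma~\ref{l:G}, and let $\lambda\ge0$. For large $t$ there is a distribution of $X_{1..t}$ whose joint distribution $\tilde P$ with the channel output satisfies
\begin{equation}\label{e:tilt}
 \tilde P(z)=P(z)\,e^{\lambda Y'_t(z)}\big/\E e^{\lambda Y'_t},\qquad z\in\Z^t .
\end{equation}
Any events whose $P$--probabilities tend to 0 have $\tilde P$--probabilities tending to 0. Moreover, $T_*(X_{1..t},Z_{1..t})/\sqrt t\Rightarrow vN$ under $\tilde P$.
\end{lemma}
\begin{proof}
Condition on the signal outside the blocks $I_j$. As the gaps have length $r$, the words $X_{I_j}$ become independent. The distribution of $X_{I_j}$ is a strictly positive row vector $\mu_{w_j}$ on $\X^m$, determined by the $2r$ adjacent symbols $w_j$. Put $M=W^{\otimes m}$ and
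$$\tilde\mu_w=\mu_wM\operatorname{diag}\big(e^{\lambda f/\sqrt t}\big)M^{-1}.$$
Expanding the exponential, we get
$$L(w,a):=\tilde\mu_w(a)/\mu_w(a)=1+\lambda\psi(w,a)/\sqrt t+O(1/t),$$
where $\mu_w(a)\psi(w,a)$ is the entry $a$ of $\mu_wM\operatorname{diag}(f)M^{-1}$. In particular, $L>0$ for large $t$. The rows of $M^{-1}$ sum to 1, so $\sum_a\mu_w(a)\psi(w,a)=\mu_wMf$. Averaging over $w$ gives $\E\psi(w_1,X_{I_1})=\E f(Z_{I_1})=0$.

Define
$$L_t(x)=\prod_{j\le n}L(w_j,x_{I_j})\Big/\E e^{\lambda Y'_t},\qquad \tilde P(x,z)=L_t(x)P(x)W(z|x).$$
We have $(\tilde\mu_wM)(b)=(\mu_wM)(b)\,e^{\lambda f(b)/\sqrt t}$. Summing $\tilde P(x,z)$ over the symbols of $x$ in the blocks, and then over the others, therefore gives (\ref{e:tilt}). In particular, $\tilde P$ is a probability distribution.

By Jensen's inequality $\E e^{\lambda Y'_t}\ge1$, so
$$L_t\le\exp\Big(\lambda t^{-1/2}\sum_{j\le n}\psi(w_j,X_{I_j})+O(1)\Big).$$
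By (M), $\E L_t^2$ is bounded. The inequality $\tilde P(A)^2\le P(A)\,\E L_t^2$ gives the second assertion, also for events that involve the randomization. It follows that the frequencies of words of length $2r+1$ in $X_{1..t}$ converge in $\tilde P$--probability to their $P$--probabilities. The last assertion is obtained by conditioning on the signal and applying Lemma~\ref{l:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt2}]
We first make the set valid for nonstationary signals as well. Let $S$ be the cyclic shift of words of length $t$, let $J$ be an independent uniform element of $\{1,\dots,t\}$, and put $\Phi'(z)=S^{-J}\Phi^t(S^Jz)$. Then $W_x\{x\in\Phi'(Z_{1..t})\}$ equals the level of $\Phi^t$ for the stationary ergodic signal distribution $\nu_x$. It is thus at least $\gamma$ for every $x$, and $\Phi'$ has level $\gamma$ under any distribution of $X_{1..t}$.

The cyclic product of transition probabilities is invariant under $S$. Hence $P(S^jx)\le C_0P(x)$, and so $P(S^jz)\le C_0P(z)$, with $C_0$ independent of $t$ and $j$. Put $U_t=(\log|\Phi'(Z_{1..t})|-th)/\sqrt t$. If the assertion about (\ref{e:conv}) fails for some $c<vq_\gamma$, then
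\begin{equation}\label{e:tail}
 \limsup_tP\{U_t>u\}\le C_0\Pr\{c+\sigma N\ge u\}.
\end{equation}
This holds for all $u$ if $\sigma=0$, and for all $u$ from some $u_0$ on if $\sigma>0$.

Fix $\epsilon>0$ with $c+5\epsilon<vq_\gamma$, and define $\beta>0$ by $\Pr\{vN\le c+5\epsilon\}=\gamma-2\beta$. Let $\tilde P$ be given by Lemma~\ref{l:tilt}, for any $m,f,\lambda$. By Lemmas~\ref{l:VH} and~\ref{l:tilt}, with $\tilde P$--probability at least $\gamma-o(1)$ we have
$$\imath_P(X_{1..t}|Z_{1..t})\le th+(U_t+\epsilon)\sqrt t .$$
If in addition $U_t\le Y_t+c+3\epsilon$, then (\ref{e:split}) gives $T_*\le(c+5\epsilon)\sqrt t$ for large $t$. The latter event has $\tilde P$--probability at most $\gamma-2\beta+o(1)$. Consequently,
\begin{equation}\label{e:must}
 \liminf_t\tilde P\{U_t>Y_t+c+3\epsilon\}\ge2\beta .
\end{equation}
We shall choose $\tilde P$ so as to contradict this.

If $\sigma=0$, take $\lambda=0$, so that $\tilde P=P$. Then $Y_t\to0$ in probability, and $P\{U_t>c+\epsilon\}\to0$ by (\ref{e:tail}). This contradicts (\ref{e:must}).

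Let $\sigma>0$. Choose an integer $j_0\ge0$ with $c+j_0\epsilon\ge u_0$, and then $\lambda>0$ and an integer $j_1>j_0$, so that
\begin{equation}\label{e:choice}
 C_0\sum_{j\ge j_0}e^{-j\epsilon^2/\sigma^2}<\beta,\qquad
 \Pr\{\lambda\sigma^2+\sigma N\notin[j_0\epsilon,j_1\epsilon)\}<\beta .
\end{equation}
Next take $\eta\in(0,\sigma)$, the corresponding $m,f,s$ from Lemma~\ref{l:G}, and the resulting $\tilde P$. We have $\E e^{yY'_t}\to e^{y^2s^2/2}$ for every real $y$. Hence $Y'_t\Rightarrow\lambda s^2+sN$ under $\tilde P$, and the second moment of the density $\tilde P(z)/P(z)$ tends to $e^{\lambda^2s^2}$.

The event in (\ref{e:must}) is contained in the union of the events
\begin{gather*}
 \{|Y_t-Y'_t|>\epsilon\},\qquad\{Y'_t\notin[j_0\epsilon,j_1\epsilon)\},\\
 \{Y'_t<(j+1)\epsilon,\ U_t>c+(j+2)\epsilon\},\qquad j_0\le j<j_1 .
\end{gather*}
For the first, use the Cauchy--Schwarz and Chebyshev inequalities. For the second, use the limit of $Y'_t$ under $\tilde P$. On the $j$-th of the remaining events the density in (\ref{e:tilt}) is at most $e^{\lambda(j+1)\epsilon}/\E e^{\lambda Y'_t}$; combine this with (\ref{e:tail}) and with $\Pr\{N\ge y\}\le e^{-y^2/2}$, $y\ge0$. The upper limit of the probability in (\ref{e:must}) is thus at most
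\begin{multline*}
 e^{\lambda^2s^2/2}\,\frac\eta\epsilon+\Pr\{\lambda s^2+sN\notin[j_0\epsilon,j_1\epsilon)\}\\
 +C_0\sum_{j=j_0}^{j_1-1}\exp\Big(\lambda(j+1)\epsilon-\frac{\lambda^2s^2}2-\frac{(j+2)^2\epsilon^2}{2\sigma^2}\Big).
\end{multline*}
Let $\eta\to0$ with $\lambda,j_0,j_1$ fixed, so that $s\to\sigma$. The first term tends to 0, and the second has a limit below $\beta$. Since $\lambda y-\lambda^2\sigma^2/2\le y^2/(2\sigma^2)$ for all $y$, the limit of the $j$-th exponent is at most $-j\epsilon^2/\sigma^2$. By (\ref{e:choice}), the third term also has a limit below $\beta$. For small $\eta$ the total is less than $2\beta$, which contradicts (\ref{e:must}).

For the last statement of the theorem, note that $\sigma'<\sigma$ would give $\Pr\{c'+\sigma'N\ge u\}\le\Pr\{c+\sigma N\ge u\}$ for all large $u$, contrary to (\ref{e:conv}). If $\sigma'=\sigma$ and $c'<vq_\gamma$, apply (\ref{e:conv}) with $c=c'$.
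\end{proof}

\section{Erasure channel and signal, both with unknown statistics}

As in \cite{RR}, let $\Theta$ be a process with values in $\{\Lambda,*\}$, taken independent of $X$. Let $Z_i=X_i$ if $\Theta_i=\Lambda$, and $Z_i=*$ otherwise. Now neither the distribution of $\Theta$ nor that of $X$ is known. Theorem~\ref{t:main} does not apply, since the ergodic components of a product need not be products. However, the pattern $\theta=\Theta_{1..t}$ is visible in the data. From it one can bound how strongly a stationary signal is likely to be correlated with it.

For $l\le t$, $n=t-l+1$, $a\in\X^l$ and $b\in\{\Lambda,*\}^l$, let $\alpha_j$ and $\beta_j$ be the indicators of $x_{j..j+l-1}=a$ and of $\theta_{j..j+l-1}=b$. Let $\bar\beta$ be the average of $\beta_1,\dots,\beta_n$, and put
$$D_{a,b}(x)=\frac1n\sum_{j=1}^n\alpha_j(\beta_j-\bar\beta),\qquad
 R_b=\max_{\omega\in\mathbb R}\Big|\frac1n\sum_{j=1}^n(\beta_j-\bar\beta)e^{\mathrm ij\omega}\Big|\le1 .$$
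Summing over words $a,b$ of length $l$, define
$$D(x)=\sum_{l\le t}4^{-l}\sum_{a,b}D_{a,b}(x)^2,\qquad R=\sum_{l\le t}4^{-l}\sum_bR_b^2 .$$
Let $\Xi^t_\gamma(z)$ consist of the $x\in\X^t$ that agree with $z$ at the unerased positions and satisfy $D(x)\le R/(1-\gamma)$.

\begin{theorem}\label{t:er}
For every stationary signal, every erasure process independent of it, and every $t$,
$$P\{X_{1..t}\in\Xi^t_\gamma(Z_{1..t})\mid\Theta_{1..t}\}\ge\gamma\quad\text{a.s.}$$
Suppose in addition that $X$ is ergodic, that $\Theta$ is stationary and weakly mixing, and that $P\{\Theta_1=\dots=\Theta_l=\Lambda\}>0$ for all $l$. Then
$$\limsup_{t\to\infty}\frac1t\log|\Xi^t_\gamma(Z_{1..t})|\le h(X|Z)\quad\text{a.s.}$$
\end{theorem}
\begin{proof}
Condition on $\theta$. For $x=X_{1..t}$ the $\alpha_j$ come from a stationary sequence. By Herglotz's theorem, $\E\alpha_j\alpha_{j'}=\int e^{\mathrm i(j-j')\omega}\,d\rho_a(\omega)$ for a measure $\rho_a$ of total mass $\E\alpha_1^2=P\{X_{1..l}=a\}$. Therefore
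$$\E D_{a,b}^2=\int\Big|\frac1n\sum_{j=1}^n(\beta_j-\bar\beta)e^{\mathrm ij\omega}\Big|^2d\rho_a(\omega)\le P\{X_{1..l}=a\}R_b^2 .$$
Summation gives $\E D(X_{1..t})\le R$, and Markov's inequality gives the first statement.

For the second we use the uniform Wiener--Wintner theorem \cite{Bourgain,Assani}: if $(\zeta_j)$ is a bounded, centred, weakly mixing stationary sequence, then $\sup_\omega|\frac1n\sum_{j\le n}\zeta_je^{\mathrm ij\omega}|\to0$ a.s. Applied to $\zeta_j=\beta_j-\E\beta_j$, it shows that every $R_b$ tends to 0 a.s. There are $2^l$ words $b$ of length $l$, so $R\to0$ by dominated convergence.

Thus, for fixed $a$ and $b$, we have $D_{a,b}(x)\to0$ uniformly over $x\in\Xi^t_\gamma$. Every limit point of the joint frequencies $\nu_{x,\theta}$ is then the product of a stationary distribution $\mu$ and the distribution of $\Theta$. For $b=\Lambda\dots\Lambda$ we have $\nu_{x,\theta}(a,b)=\nu_{Z_{1..t}}(a)$. The pair $(X,\Theta)$ is ergodic, so in the limit
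$$\mu(a)\,P\{\Theta_{1..l}=b\}=P\{X_{1..l}=a\}\,P\{\Theta_{1..l}=b\}.$$
Hence $\mu$ is the distribution of $X$, and the only limit point of $\nu_{x,Z_{1..t}}$ is the distribution of $(X,Z)$. Lemma~\ref{l:count} completes the proof.
\end{proof}

This rate is optimal, by Theorem~\ref{t:opt} applied to the true distribution alone.

\section{Discussion}

Several questions remain. The radii $\delta_t$ in Theorem~\ref{t:main} come from a compactness argument and are not explicit, unlike the constructions in Theorems~\ref{t:second} and~\ref{t:er}. We have not considered computational cost, and a compact description of the sets would be needed in applications. Theorem~\ref{t:er} shows that the rate $h(X|Z)$ can be attained in some families that are not regular. It would be interesting to find the optimal rate for an arbitrary family.

The second term has been found only for positive Markov signals and square invertible channels. With a larger output alphabet the unbiased estimate $\phi^W$ is not unique, and the best one has to be chosen. For signals with infinite memory, inverting the channel amplifies distant dependencies, and we do not know when the order $\sqrt t$ is preserved. Finally, Theorem~\ref{t:opt2} shows that $\sigma$ is the least possible spread, and that $vq_\gamma$ is the least possible shift at that spread. It does not say whether a smaller shift can be obtained by accepting a larger spread.

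\end{document}
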